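\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Sim}{\mathcal{S}}
\newcommand{\Tim}{\mathcal{T}}
\newcommand{\Equ}{\mathcal{E}}
\newcommand{\vd}{\mathit{vd}}
\newcommand{\wer}{\mathit{wer}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\lev}{lev}

\begin{document}

\title{Hardness of Tolerance-based Minimization of\\ Probabilistic Deterministic Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks whether tolerances allow an efficient algorithm to compress a probabilistic deterministic finite automaton (PDFA) better than congruences do. The alphabet is fixed and has at least two symbols, and the error is the largest difference in a next-symbol probability over all strings. A quotient by a congruence gives a PDFA with at most $k$ states whose error is at most $4k$ times the optimum for $k$ states. We prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves the factor $k^{1-\theta}$ for a constant $\theta>0$, even with polynomially many states in $k$. In fact, for every constant $0<\gamma<1/2$, it is NP-hard to compress $N$ states to $N^{1-\gamma}$ with less error than the uniform distribution guarantees, even when $N^\gamma$ states suffice for a polynomially small error. We also prove a dichotomy for two nested similarities on a fixed finite set of distributions. If an equivalence lies between them, a quotient is a clique congruence for the coarser one that is as small as any for the finer one. Otherwise, that size is NP-hard to approach within a factor $N^{1-2\gamma}$.
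\end{abstract}

\section{Introduction}\label{sec:intro}

A probabilistic deterministic finite automaton (PDFA) extracted from a language model is useful when it is small and its next-symbol distributions stay close to those of the model. Extraction algorithms derived from Angluin's $\mathrm{L}^\ast$~\cite{angluin} express closeness in two ways. The one in~\cite{weiss} compares distributions up to a threshold, which gives a non-transitive relation on strings called a tolerance. The one in~\cite{mayr} uses an equivalence on distributions, which gives a congruence.

Carrasco, Mayr and Yovine~\cite{source} place both approaches in one framework. For an equivalence, they prove that a regular language model has a canonical quotient, which is minimal and can be learned. For a similarity they find no such quotient. They obtain a tolerant PDFA by passing to a finer equivalence, and they leave the algorithmic theory of tolerances open. One may hope that an algorithm working directly with the tolerance would do much better than a quotient. We examine this in a setting that favours the algorithm. The language model is itself a PDFA with at most $N$ states, it is given explicitly, and the algorithm may exceed the optimum both in size and in error.

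Earlier hardness results leave this hope intact. Pfleeger~\cite{pfleeger} proved that minimizing incompletely specified machines is NP-hard. Approximate minimization at a prescribed error is NP-hard for labelled Markov chains~\cite{bacci,kiefer} and for limit-average automata~\cite{otop}. The closest result is due to Chalermsook, Laekhanukit and Nanongkai~\cite{cln}, who improved on Pitt and Warmuth~\cite{pitt}. For a labelled sample of size $N$, they show that it is NP-hard to tell whether the smallest consistent DFA has at most $N^\gamma$ or at least $N^{1-\gamma}$ states. To translate this, let a symbol have probability $1$ after positive strings, $0$ after negative ones and $1/2$ elsewhere. A consistent DFA then gives a PDFA with error $1/4$, and a PDFA with error below $1/2$ gives a consistent DFA. So minimization stays hard when the error is relaxed by a factor smaller than $2$. At the factor $2$ these instances are solved with one state, and we know of no published hardness result for PDFA beyond it.

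This paper makes two contributions. The first determines the exponent of the best error factor, over any fixed alphabet with at least two symbols. For constants $0<\gamma<\rho<1-\gamma$, it is NP-hard to distinguish PDFA that can be approximated within $N^{\gamma-\rho}$ using $N^\rho$ states from PDFA for which $N^{1-\gamma}$ states do no better than the uniform distribution (Theorem~\ref{thm:main}). Hence, unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time algorithm cannot come within a factor $k^{1-\theta}$ of the best $k$-state error, for any constant $\theta>0$, even with polynomially many states in $k$. A quotient achieves the factor $4k$ with no extra states. The second contribution classifies all pairs of nested similarities on a fixed finite set of distributions. Both for clique congruences and for tolerant PDFA, either a quotient solves the minimization problem or it is NP-hard to approximate within $N^{1-2\gamma}$ (Theorems~\ref{thm:regular} and~\ref{thm:recognizable}).

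The difficulty is that a reduction from graph colouring forces only one small error, and repeating it naively makes the errors of the optimal automaton accumulate too. We use a counter that moves on a star, following the update rule of the Boyer--Moore majority algorithm~\cite{boyer}. An automaton that knows a colouring can always locate the counter within one edge, however long the input is. When the graph has no large independent set, every small automaton loses track of the counter's height entirely. Several ingredients are borrowed. Reading a tuple of vertices while storing only their colours follows~\cite{pitt,cln}. Passing from small independent sets to cliques by Ramsey's theorem follows Chekuri and Khanna~\cite{chekuri}. Our tests use that a clique and an independent set share at most one vertex, as in the communication problem of Yannakakis~\cite{yannakakis}.

Section~\ref{sec:pdfa} fixes the notation. Section~\ref{sec:equiv} proves the elementary upper bound given by quotients. Section~\ref{sec:graphs} associates a language model with a graph, and Section~\ref{sec:analysis} studies the automata that approximate it. Section~\ref{sec:tolerance} derives the hardness results, and Section~\ref{sec:conclusions} discusses their scope.

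\section{Language models and PDFA}\label{sec:pdfa}

We follow the terminology of~\cite{source}. Let $\Sigma$ be a fixed finite alphabet containing the symbols $0$ and $1$. Let $\Sigma_\$\eqdef\Sigma\cup\{\$\}$, where $\$$ marks termination, and let $s\eqdef\#\Sigma_\$$. We write $[k]$ for $\{1,\dots,k\}$. A \emph{language model} $\M$ assigns a probability distribution $\M(u)$ over $\Sigma_\$$ to each $u\in\Sigma^\ast$.

A \emph{transition system} consists of a finite set $Q$ of states, an initial state, and a total map $\tau:Q\times\Sigma\to Q$. The state reached by $u$ is $\tau^\ast(u)$, and unreachable states are always discarded. A \emph{PDFA} $A$ is a transition system with a distribution $\pi(q)$ at each state. It defines the language model $\M_A(u)\eqdef\pi(\tau^\ast(u))$. The number of states of $A$ is $\#A$. When a PDFA is the input or output of an algorithm, its probabilities are rational.

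\subsection{Similarities}

A \emph{similarity} $\Sim$ is a reflexive and symmetric relation on distributions. It is \emph{finer} than $\Tim$ if $\Sim\subseteq\Tim$. A PDFA $B$ is \emph{$\Sim$-tolerant} to $A$ if $\M_A(u)$ and $\M_B(u)$ are $\Sim$-similar for all $u$. The main example comes from the variation distance, for which we define:
\begin{align*}
\vd(\delta,\delta') &\eqdef \max_{\sigma\in\Sigma_\$}|\delta(\sigma)-\delta'(\sigma)|\\
\err(A,B) &\eqdef \max_{u\in\Sigma^\ast}\vd\big(\M_A(u),\M_B(u)\big)\\
\opt_k(A) &\eqdef \inf\{\err(A,B)\mid \#B\leq k\}
\end{align*}
The value $\err(A,B)$ is computed in polynomial time by exploring the reachable pairs of states. The one-state PDFA with the uniform distribution has error at most $1-1/s$ with respect to every $A$.

A finite \emph{$\Sim$-clique congruence} of $\M$ is the partition of $\Sigma^\ast$ given by the states of a transition system such that
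\begin{equation}\label{def:clique}
\tau^\ast(u)=\tau^\ast(u')\implies \M(u)\text{ and }\M(u')\text{ are $\Sim$-similar.}
\end{equation}
This agrees with the definition in~\cite{source}, because $\tau^\ast(u)=\tau^\ast(u')$ implies $\tau^\ast(uv)=\tau^\ast(u'v)$ for all $v$.

\subsection{Equivalences}

Given an equivalence $\Equ$ on distributions, let $u\equiv_\Equ u'$ when $\M_A(uv)$ and $\M_A(u'v)$ are $\Equ$-equivalent for all $v$. The classes of this congruence are the states of the \emph{quotient} $[A]_\Equ$. The state reached by $u$ is labelled with the $\Equ$-class of $\M_A(u)$, and a \emph{realization} chooses one distribution from each label. From $A$ and the partition of its distributions by $\Equ$, the quotient is computed in polynomial time by partition refinement~\cite{moore}.

\section{Minimization with equivalence relations}\label{sec:equiv}

We start with the guarantee that our lower bound will match. It rests on the following form of the minimality of quotients proved in~\cite{source}.

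\begin{Lemma}\label{lem:minimal}
Let $A$ be a PDFA and $B$ a transition system. Suppose that $\M_A(u)$ and $\M_A(u')$ are $\Equ$-equivalent whenever $u$ and $u'$ reach the same state of $B$. Then $[A]_\Equ$ has at most $\#B$ states.
\end{Lemma}
\begin{proof}
If $u$ and $u'$ reach the same state of $B$, then so do $uv$ and $u'v$ for every $v$. Hence $u\equiv_\Equ u'$.
\end{proof}

\begin{Proposition}\label{prop:upper}
Given a PDFA $A$ and $k\geq1$, one can compute in polynomial time an equivalence $\Equ$ and a realization $H$ of $[A]_\Equ$ with $\#H\leq k$ and $\err(A,H)\leq 4k\opt_k(A)$.
\end{Proposition}
\begin{proof}
For $t\geq0$, let $\Gamma_t$ be the graph on the distributions of $A$ that joins those at distance at most $t$. Let $\Equ_t$ have the connected components of $\Gamma_t$ as classes, with all other distributions as singletons. Among the distances between distributions of $A$, including $0$, choose the least $t$ for which $[A]_{\Equ_t}$ has at most $k$ states. It exists because the largest distance gives one state. Let $H$ be any realization of this quotient.

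Let $B$ have at most $k$ states, and put $\varepsilon\eqdef\err(A,B)$. For each state $q$ of $B$, the set $\{\M_A(u)\mid u\text{ reaches }q\}$ is a clique of $\Gamma_{2\varepsilon}$. By Lemma~\ref{lem:minimal}, the quotient by $\Equ_{2\varepsilon}$ has at most $k$ states, so $t\leq2\varepsilon$. These cliques cover the vertices of $\Gamma_{2\varepsilon}$, and a shortest path has at most two vertices in each of them. So two distributions in the same component of $\Gamma_{2\varepsilon}$ are at distance at most $(2k-1)2\varepsilon$. This applies to $\M_A(u)$ and $\M_H(u)$ for every $u$.
\end{proof}

\section{Language models defined by graphs}\label{sec:graphs}

We say that it is NP-hard to distinguish two kinds of instances if a polynomial-time reduction sends satisfiable formulas to the first kind and unsatisfiable ones to the second. Let $\chi(G)$ and $\alpha(G)$ be the chromatic and independence numbers of a simple graph $G$. The following gap was obtained by Feige and Kilian~\cite{feige} with a randomized reduction, which Zuckerman~\cite{zuckerman} derandomized.

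\begin{Theorem}[\cite{feige,zuckerman}]\label{thm:fkz}
For every constant $0<\eta<1/2$, it is NP-hard to distinguish $n$-vertex graphs with $\chi(G)\leq n^\eta$ from $n$-vertex graphs with $\alpha(G)\leq n^\eta$.
\end{Theorem}

We may assume that $n$ exceeds any given constant. We may also assume that $n=2^a$ for an integer $a$. Indeed, apply the theorem with $\eta/2$ and add a disjoint copy of an induced subgraph to reach the next power of two. This preserves $\chi$ and at most doubles $\alpha$.

From now on, $\ell\geq2$ is a fixed integer and
\begin{equation}\label{def:constants}
g\eqdef8\ell,\qquad c\eqdef24\ell,\qquad D\eqdef gc,\qquad \eta\eqdef\frac{1}{\ell c}.
\end{equation}
Constants in $O(\cdot)$ depend only on $\ell$, and all statements in Sections~\ref{sec:graphs} and~\ref{sec:analysis} assume that $n$ is large enough in terms of $\ell$.

We identify the vertices of $G$ with the field $F$ of $n$ elements. We also use the smaller space $V\eqdef\mathbb{F}_2^b$, where $b\eqdef\lfloor a/g\rfloor$, with its standard inner product. Its size $m\eqdef2^b$ satisfies
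\begin{equation}\label{eq:m}
m^g\leq n<(2m)^g.
\end{equation}
Let $C\subseteq F^g$ be the Reed--Solomon code formed by the values of the polynomials of degree less than $\ell$ at $g$ fixed distinct points. It has $n^\ell$ codewords, and any $\ell$ coordinates determine a codeword. For $j\in[g]$, let $\varphi_j$ be the linear form such that $x_j=\varphi_j(x_1,\dots,x_\ell)$ for all $x\in C$.

\subsection{Blocks}

The elements of $[D]$ are called \emph{directions}. They are divided into $g$ \emph{groups} of size $c$. A \emph{block} is a tuple
\[
(x,y,z,w)\in F^g\times F^D\times V^D\times V^D.
\]
It is written as a binary string by listing its $g+3D$ \emph{entries} in order, with $a$ bits for an element of $F$ and $b$ bits for an element of $V$. Symbols of $\Sigma$ other than $0$ and $1$ are read as $0$. Thus every string is a sequence of complete blocks followed by a proper prefix of a block.

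\begin{Definition}\label{def:tests}
A direction $d$ in group $j$ is submitted to two tests on a block:
\begin{description}
\item[First test] $x_j=\varphi_j(x_1,\dots,x_\ell)$, $y_d=x_j$, and $y_{d'}$ is adjacent to $x_j$ in $G$ for every other direction $d'$ in group $j$.
\item[Second test] $w_d=z_d$, and for every $d'>d$ we have $\ip{z_d}{z_{d'}}=0$ and $\ip{z_d}{w_{d'}}=1$.
\end{description}
\end{Definition}

\begin{Lemma}\label{lem:unique}
On any block, at most one direction in each group passes the first test, and at most one direction passes the second test.
\end{Lemma}
\begin{proof}
If distinct directions $d,d'$ in group $j$ pass the first test, then $y_{d'}=x_j$ is adjacent to itself. If $d<d'$ pass the second test, then $0=\ip{z_d}{z_{d'}}=\ip{z_d}{w_{d'}}=1$.
\end{proof}

The \emph{outcome} $e$ of a block is the direction that passes both tests, or $\bot$ if there is none.

\subsection{Scanners}

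A \emph{scanner of width $W$} reads the entries of a block once, from left to right, and then returns an answer. It is deterministic, it knows the index of the current entry, and its memory takes at most $W$ values between any two entries. It can be implemented on bits with $O(nW)$ states, which record the index, the memory, and the proper prefix of the current entry read so far. The answer is determined on the last transition. Running two scanners in parallel multiplies their widths.

\begin{Lemma}\label{lem:scanners}
The following scanners exist.
\begin{enumerate}
\item For each direction $d$, a scanner of width $n+1$ that decides whether $e=d$.
\item A scanner of width $O(n^\ell)$ that computes $e$.
\item If $\chi(G)\leq n^\eta$, a scanner of width $O(n)$ that returns a direction $\hat e$ such that $e\in\{\hat e,\bot\}$.
\end{enumerate}
The scanners in 1) and 2) can be built from $G$ in polynomial time.
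\end{Lemma}
\begin{proof}
1) Let $d$ be in group $j$. One register accumulates $\varphi_j(x_1,\dots,x_\ell)$. The conditions of the first test are checked against this value as the entries arrive. For $j\leq\ell$ the condition on $x_j$ holds automatically. The register is then reused to store $z_d$, which precedes all the other entries involved in the second test. One further memory value records failure.

Before turning to 2) and 3), note that a scanner can run the second test for any set of at most $g$ directions known at the end of $y$. It stores the subset of those that have not failed, and the entry $z_d$ of each of them once it is read. By~\eqref{eq:m}, this takes at most $2^Dm^g\leq2^Dn$ values.

2) The scanner stores $x_1,\dots,x_\ell$, which determine all the values $\varphi_j$, and the set of directions that have not failed the first test. By Lemma~\ref{lem:unique}, at most $g$ directions remain at the end of $y$. It then forgets $x$ and runs the second test for them.

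3) Fix a proper colouring with at most $n^\eta$ colours. The scanner stores the colours of $x_1,\dots,x_g$, which take at most $n^{\eta g}\leq n$ values. While reading $y$, it marks in each group $j$ the first direction $d$, if any, such that $y_d$ has the colour of $x_j$. This multiplies the width by at most $2^D$. It then forgets the colours and runs the second test for the marked directions. It returns the marked direction that passes, or direction $1$ if none does.

Suppose that $e=d$ is a direction in group $j$. Then $y_d=x_j$ has the colour of $x_j$. The other entries of $y$ in that group are adjacent to $x_j$, so they have other colours. Therefore $d$ is marked. It is the only direction that passes the second test, so $\hat e=d$.
\end{proof}

\subsection{Heights}

Let $1\leq K\leq n^{\ell-1}$. The \emph{star} has an origin $o$ and positions $(d,h)$ for $d\in[D]$ and $h\in[K]$. We identify $(d,0)$ with $o$ for every $d$, and call $h$ the \emph{height} of $(d,h)$. An outcome $e$ moves a position as follows, where $h\geq1$:
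\begin{equation}\label{def:move}
o\cdot e\eqdef
\begin{cases}(e,1)&\text{if }e\neq\bot\\ o&\text{if }e=\bot\end{cases}
\qquad
(d,h)\cdot e\eqdef
\begin{cases}(d,\min\{h+1,K\})&\text{if }e=d\\ (d,h-1)&\text{otherwise.}\end{cases}
\end{equation}
The \emph{position} of a string $u$ is obtained by applying to $o$ the outcomes of the complete blocks of $u$. Its height is denoted $\hgt(u)$.

\begin{Example}
For $K\geq2$, the outcomes $2,2,5,\bot,5$ lead through the positions $(2,1)$, $(2,2)$, $(2,1)$, $o$, $(5,1)$. The first occurrence of $5$ has the same effect as $\bot$. The full outcome is needed only at the origin. $\blacksquare$
\end{Example}

\begin{Proposition}\label{prop:target}
Given $G$ and rational distributions $\delta_0,\dots,\delta_K$, one can build in polynomial time a PDFA $A_G$ with at most $n^{\ell+2}$ states such that $\M_{A_G}(u)=\delta_{\hgt(u)}$ for all $u$.
\end{Proposition}
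\begin{proof}
A state consists of a position and a state of a scanner, and it carries the distribution indexed by the height. At $o$ we use scanner 2) of Lemma~\ref{lem:scanners}. At $(d,h)$ with $h\geq1$ we use scanner 1) for $d$. By~\eqref{def:move}, the answer determines the next position, whose scanner is then started. The number of states is $O(n^{\ell+1}+Kn^2)$, which is at most $n^{\ell+2}$.
\end{proof}

\section{Completeness and soundness}\label{sec:analysis}

\subsection{Graphs with small chromatic number}

A colouring does not reveal whether the position leaves the origin. It reveals the only direction in which it could leave, and this is enough to keep the uncertainty from growing.

\begin{Proposition}\label{prop:complete}
If $\chi(G)\leq n^\eta$, there are a transition system $B$ with at most $Kn^4$ states and a map $\lev$ from its states to $[K]$ such that $\hgt(u)\in\{\lev(q)-1,\lev(q)\}$ whenever $u$ reaches $q$.
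\end{Proposition}
\begin{proof}
The system stores a pair $(d,h)\in[D]\times[K]$, initially $(1,1)$, and $\lev$ returns $h$. On each block it runs in parallel scanner 1) for $d$ and scanner 3) of Lemma~\ref{lem:scanners}. At the end of the block it replaces the pair with
\[
\begin{cases}
(d,\min\{h+1,K\})&\text{if }e=d\\
(d,h-1)&\text{if }e\neq d\text{ and }h\geq2\\
(\hat e,1)&\text{if }e\neq d\text{ and }h=1.
\end{cases}
\]
The combined width is $O(n^2)$, so the number of states is $O(Kn^3)$, which is at most $Kn^4$. We show, by induction on the number of complete blocks, that the position is $(d,h-1)$ or $(d,h)$ when the stored pair is $(d,h)$.
\begin{description}
\item[Base case] The initial position is $o=(1,0)$.
\item[Inductive step] If $e=d$, the two possible positions move to $(d,h)$ and $(d,\min\{h+1,K\})$. This also holds for $h=1$, since $o\cdot d=(d,1)$.

If $e\neq d$ and $h\geq2$, neither position is the origin. They move to $(d,h-2)$ and $(d,h-1)$.

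If $e\neq d$ and $h=1$, then $(d,1)$ moves to $o$. Since $e\in\{\hat e,\bot\}$, the origin either stays or moves to $(\hat e,1)$.

In each case the new position is one of the two allowed by the new pair.\qedhere
\end{description}
\end{proof}

\subsection{Graphs with small independence number}

We now show that a small transition system can be kept from ruling out more than a quarter of the directions in any block. We need one lemma for each test.

\begin{Lemma}\label{lem:ramsey}
If $\alpha(G)\leq n^\eta$, every set of at least $n^{1/\ell}$ vertices contains a clique of size $c$.
\end{Lemma}
\begin{proof}
By the Erd\H{o}s--Szekeres bound~\cite{erdos}, a graph with at least $\binom{\alpha+c-1}{c-1}$ vertices has a clique of size $c$ or an independent set of size $\alpha+1$. For $\alpha=\alpha(G)$,
\[
\binom{\alpha+c-1}{c-1}\leq(\alpha+1)^{c-1}\leq(n^\eta+1)^{c-1}\leq n^{\eta c}=n^{1/\ell}.\qedhere
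\]
\end{proof}

The next proof uses the standard Parseval argument behind Lindsey's lemma.

\begin{Lemma}\label{lem:inner}
Let $P_1,\dots,P_D\subseteq V$ each have at least $m^{2/3}$ elements. Then there are $w_d\in P_d$, for $d\in[D]$, such that $\ip{w_d}{w_{d'}}=1$ whenever $d<d'$.
\end{Lemma}
\begin{proof}
Call $v\in V$ \emph{bad} for a nonempty set $U\subseteq V$ if fewer than $\#U/4$ elements $v'\in U$ satisfy $\ip{v}{v'}=1$. By orthogonality of characters,
\[
\sum_{v\in V}\Big(\sum_{v'\in U}(-1)^{\ip{v}{v'}}\Big)^2=m\cdot\#U.
\]
A bad vector contributes more than $(\#U/2)^2$, so at most $4m/\#U$ vectors are bad for $U$.

For $d=1,\dots,D$ in turn, choose $w_d$ in the current set $P_d$ so that it is not bad for any current set $P_{d'}$ with $d'>d$. Then delete from these later sets the vectors orthogonal to $w_d$. Each deletion keeps at least a quarter of a set, so all sets keep at least $4^{-D}m^{2/3}$ elements. At each step, the number of vectors to avoid is therefore at most $D\,4^{D+1}m^{1/3}<4^{-D}m^{2/3}$. Hence the choice is always possible.
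\end{proof}

\begin{Lemma}\label{lem:block}
Suppose $\alpha(G)\leq n^\eta$, and let $H$ be a transition system with at most $n^{\ell-1}$ states. For every state $q$ there are a state $q'$ and a set $R$ of at least $3D/4$ directions such that, for every $e\in R\cup\{\bot\}$, some block with outcome $e$ leads from $q$ to $q'$.
\end{Lemma}
\begin{proof}
\begin{description}
\item[Choice of $y$] Since $\#C=n^\ell$, there is a set $X\subseteq C$ of at least $n$ codewords that all lead from $q$ to one state. Let $X_j\eqdef\{x_j\mid x\in X\}$, and discard group $j$ if $\#X_j<n^{1/\ell}$. Any $\ell$ coordinates determine a codeword, so $\ell$ discarded groups would give $\#X<n$. Thus the discarded groups contain fewer than $\ell c=D/8$ directions.

In each remaining group $j$, let the entries of $y$ list a clique of size $c$ in $X_j$, which exists by Lemma~\ref{lem:ramsey}. Choose the other entries of $y$ arbitrarily. Every direction $d$ in a remaining group $j$ passes the first test for some $x\in X$, namely for any $x\in X$ with $x_j=y_d$. All strings $xy$ with $x\in X$ lead from $q$ to one state $\bar q$.

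\item[Choice of $w$] Consider the tuples $z\in V^D$ with $\ip{z_d}{z_{d'}}=0$ for all $d<d'$. Each entry is subject to fewer than $D$ homogeneous linear equations given the earlier ones, so there are at least $2^{-D^2}m^D$ such tuples. Hence there is a set $Z$ of them, all leading from $\bar q$ to one state, with
\[
\#Z\geq\frac{2^{-D^2}m^D}{n^{\ell-1}}\geq\frac{2^{-D^2}m^D}{(2m)^{g(\ell-1)}}\geq m^{D-g\ell},
\]
where we used~\eqref{eq:m} and that $m$ is large. Let $Z_d\eqdef\{z_d\mid z\in Z\}$, and discard direction $d$ if $\#Z_d<m^{2/3}$. If $f$ directions are discarded in this step, then $\#Z\leq m^{D-f/3}$. So $f\leq3g\ell=D/8$.

Take $w$ from Lemma~\ref{lem:inner}, with $P_d=V$ for these $f$ directions and $P_d=Z_d$ for the others. Each of the others passes the second test for some $z\in Z$. Indeed, if $z\in Z$ has $z_d=w_d$, then for all $d'>d$ we get $\ip{z_d}{z_{d'}}=0$ and $\ip{z_d}{w_{d'}}=\ip{w_d}{w_{d'}}=1$.

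\item[Outcomes] All blocks $(x,y,z,w)$ with $x\in X$ and $z\in Z$ lead from $q$ to one state $q'$. Let $R$ be the set of directions discarded in neither step, so that $\#R\geq3D/4$. Since $x$ and $z$ can be chosen independently, every $d\in R$ is the outcome of one of these blocks.

To obtain $\bot$, fix any $x\in X$. By Lemma~\ref{lem:unique}, at most $g<\#R$ directions pass the first test. Take $d\in R$ that fails it, and $z\in Z$ for which $d$ passes the second test. No other direction passes the second test, so the outcome is $\bot$.\qedhere
\end{description}
\end{proof}

\begin{Proposition}\label{prop:sound}
If $\alpha(G)\leq n^\eta$, every transition system with at most $n^{\ell-1}$ states has a state that is reached by strings of all the heights $0,1,\dots,K$.
\end{Proposition}
\begin{proof}
Let $q_0$ be the initial state. For $i=1,\dots,2K$, apply Lemma~\ref{lem:block} to $q_{i-1}$ to get a state $q_i$ and a set $R_i$. By averaging, some direction $d$ belongs to at least $3K/2$ of these sets. Put $e_i\eqdef d$ if $d\in R_i$, and $e_i\eqdef\bot$ otherwise.

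Under the outcomes $d$ and $\bot$, the position is always of the form $(d,h)$. By~\eqref{def:move}, they act on the height by the maps
\begin{equation}\label{eq:heights}
h\mapsto\min\{h+1,K\}\qquad\text{and}\qquad h\mapsto\max\{h-1,0\}.
\end{equation}
The sequence $e_1,\dots,e_T$ leads to height $K$ for some $T\leq2K$. Otherwise every occurrence of $d$ would raise the height by one, and the final height would be at least $3K/2-K/2=K$, a contradiction.

For $0\leq i\leq T$, replace the first $i$ terms of $e_1,\dots,e_T$ with $\bot$, and let $h_i$ be the resulting final height. By Lemma~\ref{lem:block}, each of these sequences consists of the outcomes of a string that reaches $q_T$. We have $h_0=K$ and $h_T=0$. After $i$ steps, sequence $i-1$ is at height at most $1$ and sequence $i$ is at height $0$. Their later terms agree, and the maps in~\eqref{eq:heights} do not increase differences. So $|h_i-h_{i-1}|\leq1$, and the $h_i$ take every value from $0$ to $K$.
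\end{proof}

\section{Minimization with tolerance relations}\label{sec:tolerance}

Propositions~\ref{prop:complete} and~\ref{prop:sound} do not involve the distributions $\delta_0,\dots,\delta_K$. The results of this section follow by choosing them. In each theorem, an instance consists of an integer $N$ in unary and a PDFA $A$ with at most $N$ states.

\subsection{Variation distance}

\begin{Theorem}\label{thm:main}
Let $\Sigma$ be a fixed alphabet with at least two symbols, let $s=\#\Sigma+1$, and let $0<\gamma<\rho<1-\gamma$ be constants. It is NP-hard to distinguish the following cases.
\begin{enumerate}
\item Some PDFA $B$ with $\#B\leq N^\rho$ has $\err(A,B)\leq N^{\gamma-\rho}$.
\item Every PDFA $H$ with $\#H\leq N^{1-\gamma}$ has $\err(A,H)\geq1-1/s$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Choose $\ell$ with $(\ell+2)\gamma\geq6$, and reduce from Theorem~\ref{thm:fkz} with $\eta$ as in~\eqref{def:constants}. Put
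\[
N\eqdef n^{\ell+2},\qquad i\eqdef\lfloor\rho(\ell+2)\rfloor-5,\qquad K\eqdef(s-1)n^i.
\]
Then $1\leq i\leq\ell-4$, so $K\leq n^{i+1}\leq n^{\ell-1}$ for large $n$. List the $s$ point masses on $\Sigma_\$$, and divide the segment between each two consecutive ones into $n^i$ equal parts. This gives distributions $\delta_0,\dots,\delta_K$ that include all point masses and satisfy $\vd(\delta_{h-1},\delta_h)=n^{-i}$. Let $A$ be the PDFA $A_G$ of Proposition~\ref{prop:target}.

If $\chi(G)\leq n^\eta$, take $B$ from Proposition~\ref{prop:complete} and give each state $q$ the distribution $\delta_{\lev(q)}$. Then
\[
\#B\leq Kn^4\leq n^{i+5}\leq N^\rho,
\qquad
\err(A,B)\leq n^{-i}\leq n^{6-\rho(\ell+2)}\leq N^{\gamma-\rho}.
\]

If $\alpha(G)\leq n^\eta$, let $H$ have at most $N^{1-\gamma}\leq n^{\ell-1}$ states, and let $q$ be the state given by Proposition~\ref{prop:sound}. Its distribution gives probability at most $1/s$ to some symbol $\sigma$. The point mass at $\sigma$ is some $\delta_h$, and a string of height $h$ reaches $q$. Hence $\err(A,H)\geq1-1/s$.
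\end{proof}

It follows that the exponent of $k$ in Proposition~\ref{prop:upper} cannot be lowered in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even at the cost of many more states.

\begin{Corollary}\label{cor:tight}
Let $p\geq1$ and $0<\theta<1$ be constants. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm, given $A$ and $k$, always returns a PDFA $H$ with $\#H\leq k^p$ and $\err(A,H)\leq k^{1-\theta}\opt_k(A)$.
\end{Corollary}
\begin{proof}
We may take $p$ to be an integer. Apply Theorem~\ref{thm:main} with $\rho=1/(2p)$ and $\gamma=\theta\rho/2$, and run the algorithm with $k=\lfloor N^\rho\rfloor$. Its output has at most $N^{1/2}\leq N^{1-\gamma}$ states. In the first case its error is at most $N^{\rho(1-\theta)+\gamma-\rho}=N^{-\gamma}$, which is below $1/2$ for large $N$. In the second case its error is at least $2/3$. Computing $\err(A,H)$ distinguishes the cases.
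\end{proof}

Queries to an explicit PDFA can be answered in polynomial time, including equivalence queries with a rational threshold. So Corollary~\ref{cor:tight} also applies to deterministic active learners that run in time polynomial in the size of the target. The zero probabilities in the construction are inessential. Mixing every $\delta_h$ with the uniform distribution, with a rational weight $0<\nu<1$ on the latter, makes all probabilities positive and changes the bound in the second case to $(1-\nu)(1-1/s)$.

\subsection{Regularity and recognizability}

We now fix a finite set $P$ of rational distributions and similarities $\Sim\subseteq\Tim$ on $P$. All PDFA in this subsection take their distributions from $P$. The optimum is measured with $\Sim$, while the algorithm only has to respect $\Tim$. Regularity and recognizability differ for tolerances~\cite{source}, so there are two minimization problems. We begin with clique congruences.

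\begin{Theorem}\label{thm:regular}
Let $0<\gamma<1/2$ be a constant.
\begin{enumerate}
\item If an equivalence $\Equ$ on $P$ satisfies $\Sim\subseteq\Equ\subseteq\Tim$, then $[A]_\Equ$ gives, in polynomial time, a $\Tim$-clique congruence of $\M_A$ with no more classes than any $\Sim$-clique congruence of $\M_A$.
\item Otherwise, it is NP-hard to distinguish whether $\M_A$ has an $\Sim$-clique congruence with at most $N^\gamma$ classes or has no $\Tim$-clique congruence with at most $N^{1-\gamma}$ classes.
\end{enumerate}
\end{Theorem}
\begin{proof}
1) The quotient satisfies~\eqref{def:clique} for $\Tim$ because $\Equ\subseteq\Tim$. Since $\Sim\subseteq\Equ$, Lemma~\ref{lem:minimal} applies to the transition system of every finite $\Sim$-clique congruence.

2) The transitive closure of $\Sim$ is not contained in $\Tim$. So there is a sequence $\delta_0,\dots,\delta_K$ in $P$ whose consecutive terms are $\Sim$-similar and whose ends are not $\Tim$-similar. Here $K\geq1$ is a constant. Choose $\ell$ with $(\ell+2)\gamma\geq6$, and let $N=n^{\ell+2}$ and $A=A_G$. For large $n$,
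\begin{equation}\label{eq:sizes}
Kn^4\leq N^\gamma\qquad\text{and}\qquad N^{1-\gamma}\leq n^{\ell-1}.
\end{equation}
If $\chi(G)\leq n^\eta$, the system of Proposition~\ref{prop:complete} satisfies~\eqref{def:clique} for $\Sim$, since strings reaching one state have equal or consecutive heights. If $\alpha(G)\leq n^\eta$, Proposition~\ref{prop:sound} shows that every system with at most $N^{1-\gamma}$ states merges strings of heights $0$ and $K$. This violates~\eqref{def:clique} for $\Tim$.
\end{proof}

In particular, if $\mathrm{P}\neq\mathrm{NP}$, a smallest $\Sim$-clique congruence can be computed in polynomial time exactly when $\Sim$ is transitive on $P$.

For tolerant PDFA the condition changes. A \emph{component} is a class of the transitive closure of $\Sim$ on $P$. A \emph{$\Tim$-centre} of a component is an element of $P$ that is $\Tim$-similar to all its members.

\begin{Theorem}\label{thm:recognizable}
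Let $0<\gamma<1/2$ be a constant.
\begin{enumerate}
\item If every component has a $\Tim$-centre, then relabelling a quotient gives, in polynomial time, a PDFA $\Tim$-tolerant to $A$ with no more states than any PDFA $\Sim$-tolerant to $A$.
\item Otherwise, it is NP-hard to distinguish whether some PDFA with at most $N^\gamma$ states is $\Sim$-tolerant to $A$ or no PDFA with at most $N^{1-\gamma}$ states is $\Tim$-tolerant to $A$.
\end{enumerate}
\end{Theorem}
\begin{proof}
1) Let $\Equ$ be the transitive closure of $\Sim$. Replacing each label of $[A]_\Equ$ with a $\Tim$-centre gives a PDFA $\Tim$-tolerant to $A$. If $B$ is $\Sim$-tolerant to $A$ and $u$ reaches its state $q$, then $\M_A(u)$ lies in the component of the distribution of $q$. So Lemma~\ref{lem:minimal} applies to $B$.

2) Take a component without a $\Tim$-centre. Let $\delta_0,\dots,\delta_K$ visit all its members, with consecutive terms $\Sim$-similar. Choose $\ell$, $N$ and $A$ as in the previous proof, so that~\eqref{eq:sizes} holds. If $\chi(G)\leq n^\eta$, giving each state $q$ in Proposition~\ref{prop:complete} the distribution $\delta_{\lev(q)}$ yields a PDFA $\Sim$-tolerant to $A$. If $\alpha(G)\leq n^\eta$, suppose that a PDFA with at most $N^{1-\gamma}$ states is $\Tim$-tolerant to $A$. Then the distribution at the state given by Proposition~\ref{prop:sound} is a $\Tim$-centre of the component, a contradiction.
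\end{proof}

\begin{Example}
The word error rate $\wer_r(\delta,\delta')$ of~\cite{source} is the fraction of the $r$ most probable symbols of $\delta$ that are not among those of $\delta'$. Fix $r\geq2$ and an alphabet with $s\geq2r$. Let $P$ consist of the uniform distributions on the $r$-element subsets of $\Sigma_\$$. Restricting PDFA to $P$ loses nothing, since $\wer_r$ depends only on these subsets. Let $\Sim$ and $\Tim$ be given by the thresholds $1/r$ and $1-1/r$.

Any two subsets are connected by exchanges of one symbol, so $P$ is a single component. Every subset is disjoint from another one, so there is no $\Tim$-centre. Now suppose that a PDFA with $N^\gamma$ states predicts all but one of the top $r$ symbols after every string. By Theorem~\ref{thm:recognizable}, it is still NP-hard to find a PDFA with $N^{1-\gamma}$ states that always predicts even one of them. $\blacksquare$
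\end{Example}

\section{Conclusions}\label{sec:conclusions}

We examined how far the minimality of quotients extends from congruences to tolerances when computation is limited to polynomial time. Assuming $\mathrm{P}\neq\mathrm{NP}$, quotients give the best exponent of $k$ in the error factor for the variation distance, even against algorithms that use polynomially many states in $k$. On a fixed finite set of distributions, they also account for every tractable pair of nested similarities. The lower bounds hold when the target is a known finite automaton, so stronger queries cannot remove them.

Two questions remain open. One is to close the gap between $k^{1-\theta}$ and $4k$, for instance by deciding whether extra states can save a logarithmic factor. The other concerns errors averaged over strings drawn from the language model, which our worst-case bounds do not address.

\begin{thebibliography}{99}

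\bibitem{angluin}
D.~Angluin.
\newblock Learning regular sets from queries and counterexamples.
\newblock {\em Inf. Comput.}, 75(2):87--106, 1987.

\bibitem{bacci}
G.~Bacci, G.~Bacci, K.~G. Larsen, and R.~Mardare.
\newblock On the metric-based approximate minimization of Markov chains.
\newblock arXiv:1806.00528, 2018.

\bibitem{boyer}
R.~S. Boyer and J~S. Moore.
\newblock MJRTY: a fast majority vote algorithm.
\newblock In {\em Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991.

\bibitem{source}
M.~Carrasco, F.~Mayr, and S.~Yovine.
\newblock Congruence-based learning of probabilistic deterministic finite automata.
\newblock arXiv:2412.09760, 2024.

\bibitem{cln}
P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai.
\newblock Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs.
\newblock In {\em FOCS}, 2014. arXiv:1408.0828.

\bibitem{chekuri}
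C.~Chekuri and S.~Khanna.
\newblock On multidimensional packing problems.
\newblock {\em SIAM J. Comput.}, 33(4):837--851, 2004.

\bibitem{erdos}
P.~Erd\H{o}s and G.~Szekeres.
\newblock A combinatorial problem in geometry.
\newblock {\em Compositio Math.}, 2:463--470, 1935.

\bibitem{feige}
U.~Feige and J.~Kilian.
\newblock Zero knowledge and the chromatic number.
\newblock {\em J. Comput. Syst. Sci.}, 57(2):187--199, 1998.

\bibitem{kiefer}
S.~Kiefer and Q.~Tang.
\newblock Approximate bisimulation minimisation.
\newblock In {\em FSTTCS}, 2021. arXiv:2110.00326.

\bibitem{mayr}
F.~Mayr, S.~Yovine, M.~Carrasco, F.~Pan, and F.~Vilensky.
\newblock A congruence-based approach to active automata learning from neural language models.
\newblock In {\em ICGI}, PMLR 217, pages 250--264, 2023.

\bibitem{otop}
J.~Michaliszyn and J.~Otop.
\newblock Approximate learning of limit-average automata.
\newblock In {\em CONCUR}, 2019. arXiv:1906.11104.

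\bibitem{moore}
E.~F. Moore.
\newblock Gedanken-experiments on sequential machines.
\newblock In {\em Automata Studies}, pages 129--153. Princeton University Press, 1956.

\bibitem{pfleeger}
C.~P. Pfleeger.
\newblock State reduction in incompletely specified finite-state machines.
\newblock {\em IEEE Trans. Comput.}, C-22(12):1099--1102, 1973.

\bibitem{pitt}
L.~Pitt and M.~K. Warmuth.
\newblock The minimum consistent DFA problem cannot be approximated within any polynomial.
\newblock {\em J. ACM}, 40(1):95--142, 1993.

\bibitem{weiss}
G.~Weiss, Y.~Goldberg, and E.~Yahav.
\newblock Learning deterministic weighted automata with queries and counterexamples.
\newblock In {\em NeurIPS}, 2019. arXiv:1910.13895.

\bibitem{yannakakis}
M.~Yannakakis.
\newblock Expressing combinatorial optimization problems by linear programs.
\newblock {\em J. Comput. Syst. Sci.}, 43(3):441--466, 1991.

\bibitem{zuckerman}
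D.~Zuckerman.
\newblock Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
\newblock {\em Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
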